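\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Value of Prior Information in Stochastic Approximation:\\ An Optimal Robbins--Monro Sequence for Every Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a prior distribution on the root can speed up stochastic approximation when no regression model is available. Suppose that the regression function on $\R^d$, which may change from step to step, has slopes between $m$ and $L$, and that the noise is sub-Gaussian with parameter $\sigma$. For every prior $\pi$ of finite variance, every dimension and every number of steps $n$, the optimal cumulative cost is, up to universal constants,
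\[
L\,\Var(\pi)+\sigma^2\int_m^{2L} I_\pi\!\left(\frac{na^2}{\sigma^2}\right)\frac{da}{a^2},
\]
where $I_\pi$ is the mutual information of the Gaussian location model with prior $\pi$. An explicit Robbins--Monro sequence attains this cost for all $n$ at once, and a wrong prior adds a term proportional to its Kullback--Leibler divergence. If the Bayes risk of the location model decays like $n^{-\gamma}$ with $\gamma>1/2$, the final error has the same order as that of a Bayesian who knows the regression function. We show that the threshold $1/2$ is sharp and find the price of not knowing the function below it.
\end{abstract}

\section{Introduction}

The Robbins--Monro (RM) iteration \cite{RM} looks for the root $\theta$ of a function $f$ that can only be measured with noise. Given a measurement $y_i=f(x_i)+\varepsilon_i$, it moves to
\[
x_{i+1}=x_i-s_iy_i .
\]
Its appeal is that it needs no model for $f$. It is enough that the mean of each measurement points away from the root. This remains true in several dimensions \cite{Blum}, and when the mean and the noise depend on the whole past \cite{Dvoretzky,RS}.

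Without prior information, the speed of the method is well understood. Averaging makes it asymptotically efficient \cite{PJ}, and minimax bounds are known for the standard classes of convex problems \cite{NY,RR,ABRW}. Lai and Robbins \cite{LR} added a second criterion, the cumulative cost $\sum_i|x_i-\theta|^2$. This is the relevant quantity when every badly placed measurement does harm, as in dose finding.

In many applications, earlier experiments supply a distribution for $\theta$. Liu, Ma and Goetz \cite{LMG} asked whether it can be used without giving up the freedom from a model. They multiplied the prior density by a Gaussian centred at the RM step and moved to the mode of the product. In one dimension they studied the almost sure convergence of this sequence, and they observed a gain during the first steps in simulations. They gave no rate and left the multidimensional case open. The underlying question therefore remained: how much is a given prior worth, and which sequence extracts that value?

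Other work treats special cases. Wu \cite{Wu} and Joseph \cite{Joseph} improve the RM iteration for binary data by means of working models. Probabilistic bisection starts from a prior on an interval, and Frazier, Henderson and Waeber \cite{FHW} proved an asymptotic rate for it that is slightly slower than $n^{-1/2}$. A recent bisection method based on sequential tests is given in \cite{YBR}. In high dimensions, mirror descent exploits the geometry of suitable convex sets \cite{NY,CLD}, and its restarted versions exploit sparsity or low rank \cite{ANW,JKT}. To our knowledge, the optimal performance for a general prior has not been identified before.

In this paper we identify it up to universal constants. Let the slopes of $f$ lie between $m$ and $L$ in the sense of Assumption \ref{a1} below, and let $\sigma$ be the noise level. We prove that the smallest achievable value of $\E\sum_{i\le n}\ip{f(x_i)}{x_i-\theta}$ has the order
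\begin{equation}\label{Gamma}
\Gamma_n(\pi)=L\,\Var(\pi)+\sigma^2\int_m^{2L} I_\pi\!\left(\frac{na^2}{\sigma^2}\right)\frac{da}{a^2}
\end{equation}
(Theorem \ref{thm:main}). Here $I_\pi(t)$ is the information that one Gaussian observation of precision $t$ carries about $\theta\sim\pi$. The result holds from $n=1$ on and in every dimension, and it requires nothing of the prior except a finite variance. The lower bound uses the classical freedom to let $f$ and the noise depend on the past. For a fixed $f$ with independent Gaussian noise it holds up to a factor $\log(2L/m)$.

We also bound the final error, at every root and for right or wrong priors (Theorems \ref{thm:point} and \ref{thm:bayes}). Suppose that the Bayes risk in the Gaussian location model decays like $t^{-\gamma}$. For $\gamma>1/2$, ignorance of $f$ eventually costs only a constant factor. It can cost a factor $\log(L/m)$ for $\gamma=1/2$ and $(L/m)^{1-2\gamma}$ for $\gamma<1/2$, and these factors are sharp already for fixed convex problems (Theorem \ref{thm:rough}).

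Several ingredients come from earlier work. The sequence combines dual averaging \cite{Nesterov}, restarts \cite{JN}, exponential weights \cite{HEK} and the method of mixtures \cite{Robbins70}. Chaining was used inside an online algorithm in \cite{GG}. The comparison in Lemma \ref{lem:Phi} is of the type introduced by Haussler and Opper \cite{HO}. Taken over all of $(0,\infty)$, the integral in (\ref{Gamma}) is proportional to the integrated mean square error in Zadik's proof of the majorising measure theorem \cite{Zadik}, which builds on J.~Liu's rate--distortion integral \cite{JLiu}. Those papers concern static couplings, and we do not use their results. Our Lemma \ref{lem:channel} borrows two ideas: multilevel entropic regularisation \cite{AA}, and the fact that entropy-optimal couplings with a Gaussian have uniformly log-concave conditional laws \cite{HST}.

Section \ref{s2} defines the problem and the sequence. Section \ref{s3} treats linear $f$, which serves as the benchmark. Section \ref{s4} proves the upper bounds for nonlinear $f$, and Section \ref{s5} the matching lower bound. Section \ref{s6} evaluates the final error for several kinds of prior information, and Section \ref{s7} concludes.

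\section{A Robbins--Monro sequence for an arbitrary prior}\label{s2}

\subsection{Formalism}

\begin{notation}
Throughout, $0<m\le L$, $\kappa=L/m$ and $\sigma>0$. The letters $c,C$ denote positive universal constants, and subscripts indicate any other dependence. All priors are probability measures on $\R^d$ with finite variance $\Var(\nu)=\E|\theta-\E\theta|^2$. For $\theta\sim\nu$ and $Z_t=\sqrt t\,\theta+G$ with independent $G\sim\N(0,\Id)$, put
\[
I_\nu(t)=I(\theta;Z_t),\qquad \mmse_\nu(t)=\E\big|\theta-\E[\theta\mid Z_t]\big|^2 .
\]
\end{notation}

\begin{notation}
For a prior $\pi$, a point $z$ and $t\ge0$, define
\[
\Phi_z(t)=-\log\int e^{-t|u-z|^2/2}\,\pi(du),\qquad
\pi_{z,t}(du)=e^{\Phi_z(t)-t|u-z|^2/2}\,\pi(du),
\]
and $r_z(t)=\int|u-z|^2\,\pi_{z,t}(du)$. The function $\Phi_z$ is concave and $r_z=2\Phi_z'$, so $r_z$ is nonincreasing. We write $\Phi^\nu_z$ when the prior is $\nu$.
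\end{notation}

A \emph{procedure} chooses each $x_i\in\R^d$ from the earlier queries and measurements, possibly at random. An \emph{environment} draws the root $\theta$, and possibly other hidden variables, and answers the query $x_i$ by $y_i=f_i+\varepsilon_i$. We require a filtration $(\mathcal F_i)$ for which $\theta$ is $\mathcal F_0$-measurable, $x_i$ and $f_i$ are $\mathcal F_{i-1}$-measurable, $\varepsilon_i$ is $\mathcal F_i$-measurable, and the following two assumptions hold.

\begin{assumption}\label{a1}
The cost $\ell_i=\ip{f_i}{x_i-\theta}$ of step $i$ satisfies $\ell_i\ge m|x_i-\theta|^2$ and $\ell_i\ge|f_i|^2/L$.
\end{assumption}

\begin{assumption}\label{a2}
$\E[e^{\ip{u}{\varepsilon_i}}\mid\mathcal F_{i-1}]\le e^{\sigma^2|u|^2/2}$ for all $u\in\R^d$.
\end{assumption}

Let $f_i=f(x_i)$ with $f(\theta)=0$. Assumption \ref{a1} holds if $d=1$ and $m\le f'\le L$, as in \cite{LMG}. It holds if $f$ is the gradient of an $m$-strongly convex, $L$-smooth function, and then $\ell_i$ bounds the excess function value. It also holds, with $L=M^2/m$, if $f$ is $m$-strongly monotone and $M$-Lipschitz. In all cases $m|x_i-\theta|^2\le\ell_i\le L|x_i-\theta|^2$.

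\begin{definition}
The optimal cost is $R_n(\pi)=\inf\sup\E\sum_{i=1}^n\ell_i$. The infimum is over procedures, and the supremum is over environments with $\theta\sim\pi$.
\end{definition}

\begin{definition}\label{def:seq}
Fix an integer $p\ge2$, and put $B=2^{p+4}$ and $J=\lceil\log_2\kappa\rceil$. The \emph{prior-guided RM sequence} runs in rounds $j=0,1,\dots$ of lengths $N_j=2^j\lceil2B\kappa\rceil$. The centre $\bar x_0$ of round $0$ is the mean of $\pi$, and the centre $\bar x_{j+1}$ is the average of the queries of round $j$. The estimate $\hat x_n$ after $n$ measurements is the most recent centre.

Consider a round of length $N$ with centre $\bar x$, and number its steps from $1$ to $N$. Put
\[
s=\frac{B}{mN},\qquad \lambda=\frac{1}{Ns^2\sigma^2}=\frac{m^2N}{B^2\sigma^2}.
\]
Let $S=2^k$ with probability $2^{-k}$ for $1\le k\le J$, and $S=0$ with the remaining probability. Let $Q$ be the law of
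\begin{equation}\label{widen}
V_0+S(V_1-V_2),
\end{equation}
where $V_0,V_1,V_2\sim\pi_{\bar x,\lambda}$ and $S$ are independent. Define the finite convex functions
\[
A_i(v)=\frac1\lambda\log\int\exp\Big(\lambda\ip{v}{u-\bar x}-\frac{\lambda(i-1)}{2N}|u-\bar x|^2\Big)\,Q(du).
\]
Starting from $z_1=\bar x$, the round iterates
\begin{equation}\label{iter}
x_i=\operatorname*{argmin}_x\Big\{A_i(z_i-x)+\tfrac12|x-\bar x|^2\Big\},\qquad z_{i+1}=z_i-sy_i .
\end{equation}
\end{definition}

\subsection{Interpretation}

The variable $z_i$ makes ordinary RM steps, with a gain of order $1/(mn)$ at time $n$. The prior corrects this point before the next measurement. By the first-order condition in (\ref{iter}), $x_i$ is the mean of $Q$ after an exponential tilt in the direction $z_i-x_i$. As in \cite{LMG}, the basic object is the product $\pi_{\bar x,\lambda}$ of the prior and a Gaussian around the current estimate. Here, however, the variance of the Gaussian has order $1/n$ instead of $1/n^2$, and a mean replaces the mode.

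The widening (\ref{widen}) deals with the unknown slope. If $f$ is steep, details of $\theta$ that cannot yet be resolved still affect the measurements. Differences of prior samples represent these details, one scale for each value of $S$. For $L=m$ there is no widening. If $\pi$ is a finite Gaussian mixture, such as a kernel density estimate, then so is $Q$, and $A_i$ has a closed form.

\section{Cost for linear function $f$ and arbitrary prior}\label{s3}

We use the identity $I_\nu'=\frac12\mmse_\nu$ of Guo, Shamai and Verd\'u \cite{GSV}. Since $\mmse_\nu$ is nonincreasing, $I_\nu(t)/t$ is nonincreasing and
\begin{equation}\label{immse}
t\,\mmse_\nu(t)\le2I_\nu(t).
\end{equation}
We also use the Gibbs inequality $\log\int e^g\,dP\ge\int g\,d\rho-\KL(\rho\|P)$, and the bound
\begin{equation}\label{golden}
I(X;Z)\le\E\,\KL\big(\mathrm{law}(Z\mid X)\,\|\,P\big)\quad\text{for every probability measure }P.
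\end{equation}
A \emph{posterior draw at precision $t$} is a sample $U$ from the conditional law of $\theta\sim\nu$ given $Z_t$. It satisfies
\begin{equation}\label{draw}
U\sim\nu,\qquad I(\theta;U)\le I_\nu(t),\qquad \E|U-\theta|^2=2\,\mmse_\nu(t).
\end{equation}

\begin{lemma}\label{lem:linear}
Let $\theta\sim\nu$ and $f(x)=a(x-\theta)$, with independent $\N(0,\varsigma^2\Id)$ noise. Every estimate based on $n$ measurements has mean square error at least $\mmse_\nu(na^2/\varsigma^2)$, and every procedure has
\[
\E\sum_{i=1}^n\ell_i\ge\max\Big\{a\,\Var(\nu),\ \frac{2\varsigma^2}{a}\,I_\nu\Big(\frac{na^2}{\varsigma^2}\Big)\Big\}.
\]
\end{lemma}

\begin{proof}
Whatever the queries, the data are equivalent to the variables $x_i-y_i/a=\theta-\varepsilon_i/a$. This gives the first claim, and it shows that the cost is at least $a\sum_{i=0}^{n-1}\mmse_\nu(ia^2/\varsigma^2)$. Keep the first term, or bound the sum below by the integral over $[0,n]$.
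\end{proof}

\begin{lemma}\label{lem:Phi}
Let $\Phi$ and $r$ be formed with the prior $\pi$, and let $\theta\sim\nu$. For $t>0$,
\[
\E\Phi_\theta(t)\le3I_\nu(t)+\KL(\nu\|\pi),\qquad
\E r_\theta(t)\le4\,\mmse_\nu(t/2)+\frac4t\KL(\nu\|\pi).
\]
\end{lemma}

\begin{proof}
Let $U$ be a posterior draw under $\nu$ at precision $t'$. Apply the Gibbs inequality with $\rho=\mathrm{law}(U\mid\theta)$. Since $\E\,\KL(\rho\|\pi)=I(\theta;U)+\KL(\nu\|\pi)$, Eq.~(\ref{draw}) gives
\begin{equation}\label{Phiup}
\E\Phi_\theta(t)\le I_\nu(t')+\KL(\nu\|\pi)+t\,\mmse_\nu(t').
\end{equation}
The first claim follows with $t'=t$ and (\ref{immse}). Next, apply (\ref{golden}) with the law of $Z_{t'}$ under $\pi$. By Jensen's inequality in $G$,
\[
I_\nu(t')\le-\E\log\int e^{\sqrt{t'}\ip{u-\theta}{G}-t'|u-\theta|^2/2}\,\pi(du)\le\E\Phi_\theta(t').
\]
Combine this with (\ref{Phiup}) for $t'=t/2$, and use $\frac t4r_\theta(t)\le\Phi_\theta(t)-\Phi_\theta(t/2)$.
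\end{proof}

\section{Convergence for nonlinear function $f$ and arbitrary prior}\label{s4}

In this section the sequence of Definition \ref{def:seq} runs in an arbitrary environment. The root need not have law $\pi$.

\begin{notation}
Put $\Psi_\theta(u)=\int_m^{2L}r_\theta(ua^2/\sigma^2)\,da$ and $\eta=1/(8B^2)$. The function $\Psi_\theta$ is nonincreasing.
\end{notation}

\begin{lemma}\label{lem:round}
Consider a round of length $N$ with centre $\bar x$, and let $D=|\bar x-\theta|^2$. Conditionally on the $\sigma$-field at the start of the round,
\begin{align}
\E\sum_{i=1}^n\ell_i&\le2^{-p}mN\big(D+r_\theta(0)\big)+9n\Psi_\theta(\eta n)\qquad(1\le n\le N),\label{partial}\\
\E\sum_{i=1}^N\ell_i&\le2^{-p}mND+10N\Psi_\theta(\eta N).\label{full}
\end{align}
\end{lemma}

\begin{proof}
Translate so that $\bar x=0$, and put $\alpha=n/N$.

\emph{Step 1: comparison with an arbitrary distribution.} Let $M_i(z)=\min_x\{A_i(z-x)+\frac12|x|^2\}$. The minimiser equals $\nabla M_i(z)$ and is a $1$-Lipschitz function of $z$. Hence all iterates are square integrable, and $M_i(z_i)$ is integrable. The choice $x=x_i-sf_i$ gives
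\[
M_{i+1}(z_{i+1})\le A_{i+1}(z_i-x_i-s\varepsilon_i)+\tfrac12|x_i-sf_i|^2 .
\]
Since $\lambda^2s^2\sigma^2=\lambda/N$, Jensen's inequality and Assumption \ref{a2} show that $\E[A_{i+1}(v-s\varepsilon_i)\mid\mathcal F_{i-1}]\le A_i(v)$. Therefore
\[
\E[M_{i+1}(z_{i+1})\mid\mathcal F_{i-1}]\le M_i(z_i)-s\ip{f_i}{x_i}+\tfrac12s^2|f_i|^2,
\]
and $M_1(z_1)\le0$. Let $\rho$ be a distribution with mean $\mu$, determined at the start of the round. The Gibbs inequality, followed by minimisation over $x$, gives $M_{n+1}(z)\ge\ip z\mu-\Xi$, where
\[
\Xi=\frac1\lambda\KL(\rho\|Q)+\frac\alpha2\int|u|^2\,d\rho+\frac12|\mu|^2 .
\]
As $z_{n+1}=-s\sum_{i\le n}y_i$ and the noise is centred,
\[
\E\sum_{i\le n}\ip{f_i}{x_i-\mu}\le\frac\Xi s+\frac s2\,\E\sum_{i\le n}|f_i|^2 .
\]
We have $s\le1/(2L)$. So Assumption \ref{a1} yields $\frac s2|f_i|^2\le\ell_i/4$ and $\ip{f_i}{\mu-\theta}\le\ell_i/4+L|\mu-\theta|^2$. Thus
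\begin{equation}\label{compare}
\E\sum_{i\le n}\ell_i\le\frac{2\Xi}s+2nL|\mu-\theta|^2 .
\end{equation}

\emph{Step 2: choice of the distribution.} For $0\le k\le J$ put
\[
t_k=4^k\alpha\lambda/2,\qquad \rho_k=\pi_{\theta,t_k},\qquad r_k=r_\theta(t_k),\qquad W=\sum_{k=0}^J2^kr_k .
\]
Let $\rho$ be the law of (\ref{widen}) when $S$ keeps its distribution and $V_0,V_1,V_2$ are conditionally independent with the following laws. Always $V_0\sim\rho_0$. If $S=2^k$, then $V_1\sim\rho_k$ and $V_2\sim\rho_{k-1}$. If $S=0$, then $V_1,V_2\sim\pi_{0,\lambda}$. The means telescope, so $\mu$ is the mean of $\rho_J$. Consequently
\[
L|\mu-\theta|^2\le Lr_J\le mW,\qquad \tfrac12|\mu|^2\le D+r_0 .
\]
Moreover $\E S^2|V_1-V_2|^2\le\sum_{k=1}^J2^{k+1}(r_k+r_{k-1})\le6W$, so that $\int|u|^2d\rho\le3D+3r_0+18W$.

From $|u|^2\ge\frac12|u-\theta|^2-D$ we get $\Phi_0(\lambda)\ge\Phi_\theta(\lambda/2)-\lambda D/2\ge\Phi_\theta(t_0)-\lambda D/2$. Also $\Phi_\theta(t_{j+1})-\Phi_\theta(t_j)\le\frac32t_jr_j\le\alpha\lambda4^jr_j$. Hence
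\[
\frac1\lambda\KL(\rho_k\|\pi_{0,\lambda})\le\frac{\Phi_\theta(t_k)-\Phi_0(\lambda)}\lambda+\frac12\int|u|^2d\rho_k
\le\frac32D+r_0+\alpha\sum_{j<k}4^jr_j .
\]
Denote the right side by $b_k$. By data processing,
\[
\frac1\lambda\KL(\rho\|Q)\le b_0+\sum_{k=1}^J2^{-k}(b_k+b_{k-1})\le\frac92D+3r_0+2\alpha W .
\]
Altogether $\Xi\le8(D+r_0)+11\alpha W$. Since $16/B=2^{-p}$ and $B\ge64$, Eq.~(\ref{compare}) becomes
\[
\E\sum_{i\le n}\ell_i\le2^{-p}mN(D+r_0)+3nmW .
\]
Finally, $t_k=4\eta n(2^km)^2/\sigma^2$ and $2^Jm\le2L$. By monotonicity of $r_\theta$,
\[
mW\le2\int_{m/2}^{2L}r_\theta(4\eta na^2/\sigma^2)\,da\le\Psi_\theta(\eta n)+2\Psi_\theta(4\eta n)\le3\Psi_\theta(\eta n).
\]
Now $r_0\le r_\theta(0)$ gives (\ref{partial}), and $r_0\le W$ gives (\ref{full}).
\end{proof}

\begin{theorem}\label{thm:point}
For every prior, every environment and every $n\ge1$, the prior-guided RM sequence satisfies
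\begin{align}
\E\Big[\sum_{i=1}^n\ell_i\Bigm|\theta\Big]&\le C_p\Big\{L\,r_\theta(0)+\sigma^2\int_m^{2L}\Phi_\theta\Big(\frac{na^2}{\sigma^2}\Big)\frac{da}{a^2}\Big\},\label{pointcost}\\
\E\big[|\hat x_n-\theta|^2\bigm|\theta\big]&\le C_p\Big\{\Big(\frac\kappa n\Big)^pr_\theta(0)+\frac1m\int_0^1u^{p-1}\Psi_\theta(nu)\,du\Big\}.\label{pointerr}
\end{align}
\end{theorem}

\begin{proof}
Condition on $\theta$. Let $E_j$ be the expected cost of round $j$, and let $D_j=\E|\bar x_j-\theta|^2$. Then $D_0\le r_\theta(0)$. Convexity, Assumption \ref{a1} and (\ref{full}) give
\begin{equation}\label{rec}
mN_jD_{j+1}\le E_j\le2^{-p}mN_jD_j+10N_j\Psi_\theta(\eta N_j).
\end{equation}
Note that $2^{-p}mN_0\le48L$, and that the second term in the braces of (\ref{pointcost}) equals $\frac12\int_0^n\Psi_\theta$.

If $n\le N_0$, then (\ref{pointcost}) follows from (\ref{partial}) and $\eta n\Psi_\theta(\eta n)\le\int_0^n\Psi_\theta$. Otherwise step $n$ lies in a round $h\ge1$, and $N_h\le2n$. By (\ref{rec}), $E_j\le\frac12E_{j-1}+10N_j\Psi_\theta(\eta N_j)$ for $j\ge1$. Therefore
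\[
\sum_{j\le h}E_j\le96L\,r_\theta(0)+20\sum_{j\le h}N_j\Psi_\theta(\eta N_j)\le96L\,r_\theta(0)+\frac{40}\eta\int_0^n\Psi_\theta ,
\]
which proves (\ref{pointcost}).

Suppose that exactly $j$ rounds are complete after $n$ steps. Then $n<2N_j$, and iterating (\ref{rec}) gives
\[
D_j\le\Big(\frac{2N_0}n\Big)^pD_0+\frac{10}m\sum_{l<j}\Big(\frac{4N_l}n\Big)^p\Psi_\theta(\eta N_l).
\]
With $u_l=\eta N_l/n\le1$ we have $u_l^p\Psi_\theta(nu_l)\le2^p\int_{u_l/2}^{u_l}u^{p-1}\Psi_\theta(nu)\,du$. These intervals do not overlap, and (\ref{pointerr}) follows.
\end{proof}

\begin{theorem}\label{thm:bayes}
Let the sequence use the prior $\pi$, while the root has law $\nu$. Put $v=\iint|u-u'|^2\,\nu(du)\pi(du')$, which is $2\Var(\pi)$ if $\nu=\pi$. Then
\begin{align*}
\E\sum_{i=1}^n\ell_i&\le C_p\Big\{Lv+\Gamma_n(\nu)+\frac{\sigma^2}m\KL(\nu\|\pi)\Big\},\\
\E|\hat x_n-\theta|^2&\le C_p\Big\{\Big(\frac\kappa n\Big)^pv+\frac1m\int_0^1\!\!\int_m^{2L}u^{p-1}\,\mmse_\nu\Big(\frac{nua^2}{\sigma^2}\Big)\,da\,du+\frac{\sigma^2\KL(\nu\|\pi)}{m^2n}\Big\}.
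\end{align*}
\end{theorem}

\begin{proof}
Average Theorem \ref{thm:point} over $\theta$ and apply Lemma \ref{lem:Phi}. In the second bound, rescaling $u$ removes the factor $1/2$ in the argument of $\mmse_\nu$. The integral multiplying the divergence is finite because $p\ge2$.
\end{proof}

\begin{remark}
Even a badly wrong prior keeps the classical rate. If $\pi$ has a density that is positive and continuous at $\theta$, then $t\,r_\theta(t)$ is bounded and tends to $d$, by Laplace's method. Thus (\ref{pointerr}) gives $\limsup_n n\,\E[|\hat x_n-\theta|^2\mid\theta]\le C_p\,d\sigma^2/m^2$.
\end{remark}

\section{Optimality for arbitrary prior}\label{s5}

By Lemma \ref{lem:linear}, a single slope $a$ forces the part of the integral in (\ref{Gamma}) between $a$ and $2a$. We now construct an environment that forces all these parts at once.

\begin{notation}
Rescaling the measurements, we assume $\sigma^2=2$. We fix $n$ and an arbitrary procedure, and write $R(\nu)$ for the supremum of its cost over environments with $\theta\sim\nu$. Put
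\[
\Lambda_\nu(b)=\int_b^{2L}I_\nu(na^2)\,\frac{da}{a^2}.
\]
\end{notation}

Lemma \ref{lem:linear} with $\varsigma=1$ and Lemma \ref{lem:Phi} give
\begin{equation}\label{single}
R(\nu)\ge\frac2aI_\nu(na^2)\ge\frac2{3a}\int\Phi^\nu_\theta(na^2)\,\nu(d\theta)\qquad(m\le a\le L).
\end{equation}

\subsection{One measurement}

The next lemma constructs a measurement for a hidden state that is described at several levels of detail. Its cost controls both the information it reveals at each level and the accuracy with which the direction of the error $e$ can be predicted.

\begin{lemma}\label{lem:channel}
Let $\Omega$ be a finite probability space with $\sigma$-fields $\mathcal G_0\subset\dots\subset\mathcal G_K=2^\Omega$. Let $e:\Omega\to\R^d$ and $a_0,\dots,a_K,M>0$. There is a conditional law for $y\in\R^d$ given $\omega$, with mean $h(\omega)$, such that
\begin{equation}\label{admissible}
|h|^2\le M\ip he,\qquad \E[e^{\ip u{y-h}}\mid\omega]\le e^{|u|^2/2}\quad(u\in\R^d).
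\end{equation}
Furthermore, there are random vectors $v_k$, measurable with respect to $\mathcal G_k$ and $y$, and a random number $\tau\in[-2,2]$, such that
\begin{align}
I(\mathcal G_k;y)&\le\tfrac12a_k^2\,\E|v_k|^2\qquad(0\le k\le K),\label{leak}\\
\sum_{k=0}^Ka_k\E|v_k|^2+\frac M2\,\E\Big|e-\tau\sum_{k=0}^Kv_k\Big|^2&\le\E\ip he .\label{dual}
\end{align}
\end{lemma}

\begin{proof}
Discard the points of probability zero. Write $\N$ for the standard Gaussian measure, and put $\beta_k=\sum_{j\ge k}1/a_j$. Given $\xi:\Omega\to\R^d$ and $b:\Omega\to\R$, define for each fixed $y$
\[
\psi_K=\ip\xi y+b,\qquad \psi_{k-1}=\beta_k\log\E\big[e^{\psi_k/\beta_k}\bigm|\mathcal G_{k-1}\big]\quad(1\le k\le K),\qquad\psi_{-1}=0,
\]
and $q_k=\exp\sum_{j=0}^k(\psi_j-\psi_{j-1})/\beta_j$. Each $\psi_k$ is smooth and convex in $y$, with bounded gradient. For fixed $y$, the definitions give
\begin{equation}\label{cascade}
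\E[q_K\mid\mathcal G_k]=q_k,\qquad\sum_{k=0}^K\frac{\log q_k}{a_k}=\psi_K,\qquad
\log q_K=\frac{\psi_K}{\beta_K}-\sum_{k=0}^{K-1}\Big(\frac1{\beta_{k+1}}-\frac1{\beta_k}\Big)\psi_k .
\end{equation}
In particular, $\log q_K$ is concave in $y$.

Let $\chi_\omega\ge0$ be the support function of the ball $\{h:|h|^2\le M\ip h{e(\omega)}\}$. We choose $(\xi,b)$ to minimise
\[
\E\Big[\beta_0\int e^{\psi_0/\beta_0}\,d\N-b+\chi_\omega(e-\xi)\Big].
\]
A minimiser exists. Indeed, $\psi_0-\psi_K$ is bounded below uniformly in $(\xi,b,y)$. With $w=b/\beta_0+|\xi|^2/(2\beta_0^2)$, the objective is therefore at least $\E[\delta e^w-\beta_0w+|\xi|^2/(2\beta_0)]$ for some $\delta>0$. It is thus continuous and coercive.

By the chain rule, the derivative of the first term under a variation $\dot\psi_K$ of $\psi_K$ is $\E\int q_K\dot\psi_K\,d\N$. The optimality conditions for $b$ and $\xi$ therefore read
\[
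\int q_K\,d\N=1,\qquad h:=\int y\,q_K\,d\N\in\partial\chi_\omega(e-\xi).
\]
So $h$ lies in the ball, and $\ip h{e-\xi}=\chi_\omega(e-\xi)$. Let $y$ have conditional law $q_K\,d\N$. The Brascamp--Lieb inequality \cite{BGL} states that a law with a log-concave density relative to $\N$ has covariance at most $\Id$. Applied to all exponential tilts of $q_K\,d\N$, it bounds the Hessian of the cumulant generating function by $\Id$. This proves (\ref{admissible}).

Put $v_k=\nabla_y\log q_k/a_k$. By (\ref{cascade}), $\sum_kv_k=\xi$, and $q_k$ is the conditional density of $y$ given $\mathcal G_k$. Eq.~(\ref{leak}) follows from (\ref{golden}) and the Gaussian logarithmic Sobolev inequality $\int q\log q\,d\N\le\frac12\int|\nabla\log q|^2q\,d\N$ for probability densities $q$ \cite{BGL}.

Under the joint law of $(\omega,y)$, differentiating the first identity in (\ref{cascade}) gives $\E[\nabla\log q_K\mid\mathcal G_k,y]=a_kv_k$. Gaussian integration by parts gives $\E[\nabla\log q_K\mid\omega]=h$. Hence
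\[
\E\ip h\xi=\sum_k\E\ip{\nabla\log q_K}{v_k}=\sum_ka_k\E|v_k|^2 .
\]
Since $\ip he=\ip h\xi+\chi_\omega(e-\xi)$, it remains to find $\tau$ with $\chi_\omega(e-\xi)\ge\frac M2|e-\tau\xi|^2$. If $|e|\ge2|\xi|$, take $\tau=0$. Otherwise take $\tau=\ip e\xi/|\xi|^2$. In both cases $M(e-\tau\xi)$ lies in the ball, and its inner product with $e-\xi$ is at least $\frac M2|e-\tau\xi|^2$.
\end{proof}

\begin{remark}
For each of the finitely many possible supports, the objective is jointly continuous in $(\xi,b)$, in $e$ and in the probabilities. The minimiser can therefore be chosen as a Borel function of $e$ and the probabilities \cite{BP}.
\end{remark}

\subsection{All slopes at once}

\begin{lemma}\label{lem:line}
Let $X\sim\nu$. Let $\mathcal L$ be a line through a point $x$, where both are functions of a random variable $Y$. Then
\[
I_\nu(t)\le I(X;Y)+\frac t2\,\E\,\mathrm{dist}(X,\mathcal L)^2+\frac12\log\big(1+t\,\E|X-x|^2\big).
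\]
\end{lemma}

\begin{proof}
For $Z=\sqrt tX+G$ with independent $G$, we have $I(X;Z)\le I(X;Y)+I(X;Z\mid Y)$. Apply (\ref{golden}) conditionally on $Y$. As reference, take the Gaussian with mean $\sqrt t\,x$, variance $1+t\,\E|X-x|^2$ along $\mathcal L$, and variance $1$ in the orthogonal directions.
\end{proof}

\begin{lemma}\label{lem:multi}
For every prior $\nu$ and every $b\in[m,L]$, $\ \Lambda_\nu(b)\le C\big(R(\nu)+1/b\big)$.
\end{lemma}

\begin{proof}
Raising $m$ shrinks the class of environments, so we may take $b=m$. Assume $R=R(\nu)<\infty$ and put $T(a)=I_\nu(na^2)/a$. Fix $a_0\in\{m,12m\}$, and put $a_k=144^ka_0$ and $t_k=na_k^2$. Let $K$ be the largest index with $a_K\le L$. We claim that, whenever $K\ge1$,
\begin{equation}\label{claim}
\sum_{k=1}^KT(a_k/12)\le\frac12\sum_{k=0}^KT(a_k)+42R+\frac{12}m .
\end{equation}

\emph{Step 1: the environment.} Draw $\theta\sim\nu$ and put $U_K=\theta$. For $k<K$, let $U_k$ be a posterior draw at precision $t_k$, independently given $\theta$. Choose a Borel map $u\mapsto\tilde u$ with finitely many values. Below, $o(1)$ refers to a sequence of such maps with $\E|\tilde\theta-\theta|^2\to0$. Put $\omega=(\tilde U_0,\dots,\tilde U_K)$, and let $\mathcal G_k$ be generated by $\tilde U_{\le k}=(\tilde U_0,\dots,\tilde U_k)$. Put $M=L-m\ge L/2$.

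Each measurement will be a sum $y_i=y_i'+y_i''$. Let $H_i$ consist of $x_1,\dots,x_i$ and both parts of all earlier measurements, and let $H$ be the complete record of the $n$ steps. At step $i$, apply Lemma \ref{lem:channel} to the conditional law of $\omega$ given $H_i$, with $\tilde e_i=x_i-\tilde\theta$ in the role of $e$. This produces $y_i'$, its mean $h_i$, and the variables $v_{i,k}$ and $\tau_i$.

Let $P_i=h_ih_i^{\mathsf T}/\ip{h_i}{\tilde e_i}$, with $P_i=0$ if $h_i=0$. By (\ref{admissible}), $0\preceq P_i\preceq M\,\Id$ and $h_i=P_i\tilde e_i$. With $e_i=x_i-\theta$ and a fresh standard Gaussian $G_i$, set
\[
y_i''=me_i+P_i(\tilde\theta-\theta)+G_i .
\]
Given $H_i$ and the hidden variables, $y_i$ has mean $f_i=(m\,\Id+P_i)e_i$, and its noise satisfies Assumption \ref{a2} with $\sigma^2=2$. The symmetric matrix $m\,\Id+P_i$ has its spectrum in $[m,L]$, so Assumption \ref{a1} holds as well. The cost of this environment is at most $R$. Since $\ip{h_i}{\tilde e_i}\le2\ip{P_ie_i}{e_i}+2L|\tilde\theta-\theta|^2$,
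\begin{equation}\label{budget}
\sum_{i=1}^n\big(m\,\E|e_i|^2+\E\ip{h_i}{\tilde e_i}\big)\le2R+o(1).
\end{equation}

\emph{Step 2: the record reveals little.} Given the earlier record, a query carries no information about the hidden variables. The part $y_i'$ is controlled by (\ref{leak}). By (\ref{golden}), the part $y_i''$ adds at most $\frac12\E|y_i''-G_i|^2\le m^2\E|e_i|^2+o(1)$. The chain rule gives
\[
I(\tilde U_{\le k};H)\le\sum_{i=1}^n\Big(\tfrac12a_k^2\,\E|v_{i,k}|^2+m^2\E|e_i|^2\Big)+o(1).
\]
By (\ref{dual}) and (\ref{budget}),
\begin{equation}\label{info}
\sum_{k=1}^K\frac{I(\tilde U_{\le k};H)}{a_k}\le2R+o(1).
\end{equation}

\emph{Step 3: the root is close to a known line.} For $k\ge1$, let $\mathcal L_{i,k}$ be the line through $x_i$ with direction $\sum_{j<k}v_{i,j}$. If this vector vanishes, use a fixed direction. The line is a function of $(H,\tilde U_{<k})$. Its distance $\delta_{i,k}$ from $\tilde\theta=x_i-\tilde e_i$ satisfies
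\[
\delta_{i,k}\le\Big|\tilde e_i-\tau_i\sum_{j=0}^Kv_{i,j}\Big|+2\sum_{j\ge k}|v_{i,j}| .
\]
We have $\sum_ka_k\le2L\le4M$. Young's convolution inequality gives $\sum_ka_k(\sum_{j\ge k}|v_{i,j}|)^2\le4\sum_ja_j|v_{i,j}|^2$. Hence, by (\ref{dual}) and (\ref{budget}),
\begin{equation}\label{near}
\sum_{i=1}^n\sum_{k=1}^Ka_k\E\delta_{i,k}^2\le32\sum_{i=1}^n\E\ip{h_i}{\tilde e_i}\le64R+o(1).
\end{equation}

\emph{Step 4: comparison.} Apply Lemma \ref{lem:line} with $X=\tilde U_k$, $Y=(H,\tilde U_{<k})$, the line $\mathcal L_{i,k}$, the point $x_i$ and $t=t_k/144$, and average over $i\le n$. Mutual information is lower semicontinuous under weak convergence, so the left side is at least $I_\nu(t)-o(1)$. We bound the three terms on the right.

By conditional independence and (\ref{draw}), $I(\tilde U_k;\tilde U_{<k})\le I(\theta;U_{<k})\le\sum_{j<k}I_\nu(t_j)$. So the first term is at most $\sum_{j<k}I_\nu(t_j)+I(\tilde U_{\le k};H)$.

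By (\ref{immse}) and (\ref{draw}), $\E|U_k-\theta|^2\le4I_\nu(t_k)/t_k$. So the second term is at most $I_\nu(t_k)/36+(a_k^2/144)\sum_i\E\delta_{i,k}^2+o(1)$.

For the third term, (\ref{single}) gives $\E|U_k-\theta|^2\le4I_\nu(nm^2)/(nm^2)\le2R/(nm)$, and the average of $\E|e_i|^2$ is at most $R/(nm)$. By concavity, this term is at most
\[
\tfrac12\log\big(1+6(a_k/m)^2mR\big)+o(1)\le\log(a_k/m)+3mR+o(1).
\]

Now divide by $a_k$, sum over $1\le k\le K$, insert (\ref{info}) and (\ref{near}), and pass to the limit. Since $\sum_{k>j}1/a_k\le1/(72a_j)$, we obtain
\[
\frac1{12}\sum_{k=1}^KT(a_k/12)\le\Big(\frac1{72}+\frac1{36}\Big)\sum_{k=0}^KT(a_k)+2R+\frac{64}{144}R+\frac1m+R .
\]
This proves (\ref{claim}).

\emph{Step 5: the two grids.} Let $T_j=T(12^jm)$ for $0\le j\le j^*$, where $j^*$ is the largest index with $12^{j^*}m\le L$. Add (\ref{claim}) over those choices of $a_0$ for which $K\ge1$. The left sides together contain every $T_j$ with $0<j<j^*$, and the right sides contain each $T_j$ at most once. By (\ref{single}), $T_0$ and $T_{j^*}$ are at most $R/2$. Therefore $\sum_jT_j\le170R+48/m$. Since $I_\nu(na^2)/a^2$ is nonincreasing in $a$, we have $\Lambda_\nu(m)\le24\sum_jT_j$.
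\end{proof}

\subsection{The optimal cost}

The term $1/b$ in Lemma \ref{lem:multi} matters when the data carry little information, as they do in the first steps or under large noise. We remove it by splitting the prior into shells.

\begin{lemma}\label{lem:shell}
For every prior $\pi$, $\ \Lambda_\pi(m)\le C\,R(\pi)$.
\end{lemma}

\begin{proof}
An environment may first draw a component of a mixture. Therefore
\begin{equation}\label{mix}
\sum_jw_j\nu_j\le\pi\quad\Longrightarrow\quad\sum_jw_jR(\nu_j)\le R(\pi).
\end{equation}
Place the origin at the centre of a smallest closed ball of $\pi$-mass at least $1-2^{-8}$. Let $\Delta_j$ be the smallest radius of a closed ball around the origin with mass at least $1-2^{-j}$, and let $\Delta_0=0$. Splitting the mass on spheres where necessary, write $\pi=\sum_{j\ge1}2^{-j}\pi_j$, where the probability measure $\pi_j$ is carried by $\{\Delta_{j-1}\le|u|\le\Delta_j\}$. Put
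\[
\varphi_j=\max_{m\le a\le L}\frac{\min\{na^2\Delta_j^2,\,j\}}a,\qquad F=\sum_{j\ge1}2^{-j}\varphi_j<\infty .
\]

\emph{Step 1: $\Lambda_\pi(m)\le C(R(\pi)+F)$.} Fix $t$ and a set $\mathcal A$ of indices. Apply (\ref{golden}) with the following mixture as reference. For $j\in\mathcal A$, the law of $Z_t$ under $\pi_j$ has weight $2^{-j-1}$. The remaining weight, which is at least $\exp(-\sum_{j\in\mathcal A}2^{-j})$, goes to $\N(0,\Id)$. Bound the mixture below by its $j$th component if $j\in\mathcal A$, and by the Gaussian component otherwise. Optimising over $\mathcal A$ gives
\[
I_\pi(t)\le\sum_{j\ge1}2^{-j}\min\big\{t\Delta_j^2,\ I_{\pi_j}(t)+3j\big\}.
\]
Put $t=na^2$ and integrate the $j$th minimum against $da/a^2$ over $[m,2L]$. If $nL^2\Delta_j^2\le j$, its first entry gives at most $2\varphi_j$. Otherwise let $b=\max\{m,\sqrt{j/n}/\Delta_j\}\le L$, so that $j/b\le\varphi_j$. The first entry gives at most $j/b$ on $[m,b]$. By Lemma \ref{lem:multi}, the second gives at most $C(R(\pi_j)+j/b)$ on $[b,2L]$. Now sum over $j$ and use (\ref{mix}).

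\emph{Step 2: $F\le CR(\pi)$.} Every open ball of radius $\Delta_8$ has mass at most $1-2^{-8}$. Hence $\Phi_\theta(t)\ge2^{-8}(1-e^{-t\Delta_8^2/2})$ for all $\theta$. By (\ref{single}), $\varphi_j\le\varphi_8\le CR(\pi)$ for $j\le8$.

For $j>8$ put $j'=\lceil j/2\rceil$. If $\Delta_j\le2\Delta_{j'}$, then $\varphi_j\le4\varphi_{j'}$, and so $2^{-j}\varphi_j\le\frac142^{-j'}\varphi_{j'}$. Each $j'$ arises at most twice, so these indices contribute at most $F/2$ to $F$.

If $\Delta_j>2\Delta_{j'}$, write $2^{-j'}\pi_{j'}+2^{-j-1}\pi_{j+1}=w_j\nu_j$ with a probability measure $\nu_j$. The two components are at distance at least $\Delta_j/2$, and the second has relative weight $\alpha\le2^{-j/2}$. For $\theta$ in the support of $\pi_{j+1}$,
\[
\Phi_\theta^{\nu_j}(t)\ge-\log\big(\alpha+(1-\alpha)e^{-t\Delta_j^2/8}\big)\ge\tfrac12\min\big\{t\Delta_j^2/8,\ \log(1/\alpha)\big\}.
\]
The last inequality holds because the middle expression is concave and increasing in $t$, vanishes at $0$, and is at least $\log(1/(2\alpha))$ when $t\Delta_j^2/8=\log(1/\alpha)$. By (\ref{single}), $w_jR(\nu_j)\ge c\,2^{-j}\varphi_j$. Since $\sum_jw_j\nu_j\le3\pi$, Eq.~(\ref{mix}) shows that these indices contribute at most $CR(\pi)$. Thus $F\le F/2+CR(\pi)$.
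\end{proof}

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for every dimension $d$, every prior $\pi$ of finite variance, all $0<m\le L$, all $\sigma>0$ and all $n\ge1$,
\[
c\,\Gamma_n(\pi)\le R_n(\pi)\le C\,\Gamma_n(\pi).
\]
The prior-guided RM sequence with $p=2$ attains the upper bound for all $n$ simultaneously. If the environments are restricted to fixed linear functions with independent Gaussian noise, the optimal cost is still at least $c\,\Gamma_n(\pi)/\log(2\kappa)$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:bayes} with $\nu=\pi$. Rescaling the measurements multiplies $m$, $L$, $\sigma$, $R_n$ and $\Gamma_n$ by the same factor, so we may take $\sigma^2=2$. For any procedure, Lemmas \ref{lem:linear} and \ref{lem:shell} give
\[
\Gamma_n(\pi)\le L\,\Var(\pi)+2\Lambda_\pi(m)\le C\,R(\pi).
\]
For the last statement, cover $[m,2L]$ by at most $C\log(2\kappa)$ intervals $[a,2a]$ with $a\in[m,L]$. Each contributes at most $I_\pi(na^2)/a$ to $\Lambda_\pi(m)$, and Lemma \ref{lem:linear} applies.
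\end{proof}

\section{Final error for specific prior information}\label{s6}

\subsection{Priors with polynomial Bayes risk}

Suppose that $\theta\sim\pi$ and $\mmse_\pi(t)\le At^{-\gamma}$ for all $t>0$, where $0<\gamma<p$. Theorem \ref{thm:bayes} gives
\begin{equation}\label{poly}
\E|\hat x_n-\theta|^2\le C_{p,\gamma}\Big\{\Big(\frac\kappa n\Big)^p\Var(\pi)+A\Big(\frac{\sigma^2}{m^2n}\Big)^\gamma\int_1^{2\kappa}w^{-2\gamma}\,dw\Big\}.
\end{equation}
The first term is eventually negligible. By Lemma \ref{lem:linear}, even a procedure that knows $f(x)=m(x-\theta)$ has error at least $\mmse_\pi(nm^2/\sigma^2)$ under Gaussian noise. For $\gamma>1/2$ the integral in (\ref{poly}) is bounded uniformly in $\kappa$. So if $\mmse_\pi(t)$ has the order $At^{-\gamma}$ for large $t$, the missing model costs only a constant factor, whatever the dimension and the largest slope.

\subsection{Rough Gaussian priors}

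For $\gamma\le1/2$ the integral grows with $\kappa$. A known linear function only becomes more informative when it is steeper, so one might suspect a weakness of the proof. The next theorem shows that the growth is real. The same exponent marks the point where minimum contrast estimators can become suboptimal \cite{BM}, but here the loss affects every procedure.

\begin{theorem}\label{thm:rough}
Let $0<\gamma<1$, $m=\sigma=1$ and $L\ge2$. Let $n\ge n_0(\gamma,L)$ and $d\ge(nL^2)^{1-\gamma}$. Let $\pi$ have independent coordinates $\N(0,\tau_j^2)$ with $\tau_j^2=j^{-1/(1-\gamma)}$. Then $\mmse_\pi(t)\le C_\gamma t^{-\gamma}$ for all $t$, whereas the smallest worst-case value of $\E|\hat x-\theta|^2$ after $n$ measurements is
\[
n^{-\gamma}\int_1^{2L}w^{-2\gamma}\,dw
\]
up to factors depending only on $\gamma$. The lower bound holds for gradients of fixed $1$-strongly convex, $L$-smooth functions with independent standard Gaussian noise.
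\end{theorem}

\begin{proof}
We have $\mmse_\pi(t)\le\sum_j\min\{\tau_j^2,1/t\}\le C_\gamma t^{-\gamma}$, so (\ref{poly}) gives the upper bound.

For the lower bound, we use many small coordinates to hide one large coordinate. Let $\mathcal B=\{j:n^{1-\gamma}\le j\le(nL^2)^{1-\gamma}\}$. Put $b_j=1/(\sqrt n\,\tau_j)\in[1,L]$ for $j\in\mathcal B$, and $b_j=0$ otherwise. As $n\to\infty$,
\[
W:=\sum_jb_j\tau_j^2\sim2(1-\gamma)\,n^{-\gamma}\int_1^Lw^{-2\gamma}\,dw .
\]
Since $L\ge2$, it suffices to bound the error below by $c_\gamma W$. Let $k$ be the first index with $\tau_k^2\le W/2880$. For large $n$ we have $\tau_k^2\ge c_\gamma W>1/n$, and so $k\notin\mathcal B$. Define
\[
g_1(u)=2u_k^2+\sum_{j\ne k}\Big(1+\frac{b_j}2\Big)(u_j-\theta_j)^2,\qquad g_2(u)=|u-\theta|^2+2\theta_k^2,
\]
\[
g(x)=\min_u\Big\{\max\{g_1(u),g_2(u)\}+\frac L2|x-u|^2\Big\},\qquad f=\nabla g .
\]
The maximum is $2$-strongly convex. It is minimised at $\theta$, because $g_1(\theta)=g_2(\theta)=\min g_2$. Its Moreau envelope $g$ has the same minimiser, is $L$-smooth, and is strongly convex with modulus $2L/(2+L)\ge1$.

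Let $f^0$ be defined like $f$, but with $g_1$ in place of the maximum. Its $k$th coordinate does not involve $\theta$. For $j\ne k$ its $j$th coordinate is $a_j(x_j-\theta_j)$, where $a_j=L(2+b_j)/(L+2+b_j)$. The minimiser $u$ that defines $f^0(x)=L(x-u)$ satisfies $|u_j-\theta_j|\ge|x_j-\theta_j|/3$ for $j\ne k$. Writing $\|v\|_b^2=\sum_jb_jv_j^2$, we find
\[
g_1(u)-g_2(u)\ge\tfrac12\|u-\theta\|_b^2-4\theta_k^2\ge\tfrac1{18}\|x-\theta\|_b^2-4\theta_k^2 .
\]
If the right side is nonnegative, $u$ is also the minimiser that defines $g(x)$. Hence
\begin{equation}\label{mask}
f(x)=f^0(x)\quad\text{whenever}\quad\|x-\theta\|_b^2\ge W/40\ \text{ and }\ |\theta_k|\le\tau_k .
\end{equation}

Run any procedure on $f^0$. Its queries and its estimate are independent of $\theta_k$. Given all the data, the coordinates $\theta_j$ with $j\in\mathcal B$ are independent Gaussians. Since $a_j\le3b_j$, their variances are $(\tau_j^{-2}+na_j^2)^{-1}\ge\tau_j^2/10$. As $nb_j\tau_j^2\le1$, every query $x$ satisfies
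\[
\E\,e^{-5n\|x-\theta\|_b^2}\le\prod_{j\in\mathcal B}(1+nb_j\tau_j^2)^{-1/2}\le e^{-nW/4}.
\]
So the probability that some query has $\|x-\theta\|_b^2<W/40$ is at most $ne^{-nW/8}$, which tends to $0$. The event $|\theta_k|>\tau_k$ has probability below $0.32$. By independence, the event $|\hat x_k-\theta_k|\le\tau_k/4$ for the $k$th coordinate of the estimate has probability below $0.2$. For large $n$, none of these three events occurs with probability at least $0.4$. In that case, by (\ref{mask}), the run on $f$ with the same noise is identical, and its error exceeds $\tau_k/4$. The mean square error on $f$ is therefore at least $\tau_k^2/40\ge c_\gamma W$.
\end{proof}

\subsection{Prior information in the form of a set}

Sometimes one only knows that $\theta$ lies in a set $\Theta$. Let $\varrho_\Theta(t)$ be the minimax mean square error for estimating $\theta\in\Theta$ from $Z_t$. It is known for many sets; see \cite{Neykov} for the convex case. By the proof of Lemma \ref{lem:linear}, no procedure has a worst-case error below $\varrho_\Theta(nm^2/\sigma^2)$.

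\begin{theorem}\label{thm:set}
For every compact $\Theta\subset\R^d$, convex or not, and every $n$, there is a procedure such that, in every environment with root in $\Theta$,
\[
\E|\hat x_n-\theta|^2\le C_p\Big\{\Big(\frac\kappa n\Big)^p\mathrm{diam}(\Theta)^2+\frac1m\int_0^1\!\!\int_m^{2L}u^{p-1}\varrho_\Theta\Big(\frac{nua^2}{\sigma^2}\Big)\,da\,du\Big\}.
\]
\end{theorem}

\begin{proof}
We may assume that $\Theta$ has at least two points. For a prior $\pi$ on $\Theta$, let $b_\pi(\theta)$ be the right side of (\ref{pointerr}). It is continuous on $\Theta$ by dominated convergence. Since $\mmse_\pi\le\varrho_\Theta$, the proof of Theorem \ref{thm:bayes} gives $\int b_\pi\,d\pi\le V$, where $V>0$ is a bound of the stated form that does not depend on $\pi$.

Some finite convex combination of the functions $b_\pi$ is smaller than $2V$ everywhere on $\Theta$. Otherwise the Hahn--Banach theorem would give a probability measure $\nu$ on $\Theta$ with $\int b_\pi\,d\nu\ge2V$ for all $\pi$, which fails for $\pi=\nu$. Draw a prior with the weights of this combination, and run the sequence of Definition \ref{def:seq}.
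\end{proof}

For example, the $k$-sparse vectors of the unit ball have $\varrho_\Theta(t)\le Ck\log(ed/k)/t$. The error is then at most $C_p\{(\kappa/n)^p+\sigma^2k\log(ed/k)/(m^2n)\}$. Bounds of this type were obtained in \cite{ANW,JKT}, under different assumptions, by methods designed for sparsity.

\section{Conclusion}\label{s7}

The value of a prior for model-free root finding is determined by one curve, its mutual information in the Gaussian location model. Each octave of possible slopes contributes the cost of the corresponding linear problem, and these contributions add up. A Robbins--Monro recursion with a prior correction attains the total in every dimension and at every time, and it remains reliable when the prior is wrong.

Some questions remain. Our constants are large and have not been optimised, so the results describe orders of magnitude and not numerical gains. The sequence needs the bounds $m$, $L$ and $\sigma$, and we make no claim about its running time for general priors. For a regression function that is fixed in time, the optimal cumulative cost is determined only up to the factor $\log(2L/m)$.

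\begin{thebibliography}{99}

\bibitem{ABRW} A.~Agarwal, P.~L.~Bartlett, P.~Ravikumar and M.~J.~Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Trans. Inform. Theory} 58 (2012).

\bibitem{ANW} A.~Agarwal, S.~Negahban and M.~J.~Wainwright. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. \emph{Adv. Neural Inf. Process. Syst.} 25 (2012).

\bibitem{AA} A.~R.~Asadi and E.~Abbe. Chaining meets chain rule: multilevel entropic regularization and training of neural networks. \emph{J. Mach. Learn. Res.} 21 (2020).

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BM} L.~Birg\'e and P.~Massart. Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields} 97 (1993).

\bibitem{Blum} J.~R.~Blum. Multidimensional stochastic approximation methods. \emph{Ann. Math. Statist.} 25 (1954).

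\bibitem{BP} L.~D.~Brown and R.~Purves. Measurable selections of extrema. \emph{Ann. Statist.} 1 (1973).

\bibitem{CLD} C.~Cheng, D.~Levy and J.~C.~Duchi. Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455.

\bibitem{Dvoretzky} A.~Dvoretzky. On stochastic approximation. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1 (1956).

\bibitem{FHW} P.~I.~Frazier, S.~G.~Henderson and R.~Waeber. Probabilistic bisection converges almost as quickly as stochastic approximation. \emph{Math. Oper. Res.} 44 (2019).

\bibitem{GG} P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{Conference on Learning Theory} (2015).

\bibitem{GSV} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51 (2005).

\bibitem{HO} D.~Haussler and M.~Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Ann. Statist.} 25 (1997).

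\bibitem{HEK} D.~van der Hoeven, T.~van Erven and W.~Kot{\l}owski. The many faces of exponential weights in online learning. \emph{Conference on Learning Theory} (2018).

\bibitem{HST} D.~M.~Hua, A.~Song and S.~Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908.

\bibitem{Joseph} V.~R.~Joseph. Efficient Robbins--Monro procedure for binary data. \emph{Biometrika} 91 (2004).

\bibitem{JKT} A.~Juditsky, A.~Kulunchakov and H.~Tsyntseus. Sparse recovery by reduced variance stochastic approximation. \emph{Inf. Inference} 12 (2023).

\bibitem{JN} A.~Juditsky and Y.~Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. \emph{Stoch. Syst.} 4 (2014).

\bibitem{LR} T.~L.~Lai and H.~Robbins. Adaptive design and stochastic approximation. \emph{Ann. Statist.} 7 (1979).

\bibitem{JLiu} J.~Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

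\bibitem{LMG} S.~Liu, K.~Ma and S.~M.~Goetz. A Robbins--Monro sequence that can exploit prior information for faster convergence. arXiv:2401.03206.

\bibitem{NY} A.~S.~Nemirovski and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nesterov} Y.~Nesterov. Primal-dual subgradient methods for convex problems. \emph{Math. Program.} 120 (2009).

\bibitem{Neykov} M.~Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.

\bibitem{PJ} B.~T.~Polyak and A.~B.~Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30 (1992).

\bibitem{RR} M.~Raginsky and A.~Rakhlin. Information-based complexity, feedback and dynamics in convex programming. \emph{IEEE Trans. Inform. Theory} 57 (2011).

\bibitem{Robbins70} H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41 (1970).

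\bibitem{RM} H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Ann. Math. Statist.} 22 (1951).

\bibitem{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}. Academic Press, 1971.

\bibitem{Wu} C.~F.~J.~Wu. Efficient sequential designs with binary data. \emph{J. Amer. Statist. Assoc.} 80 (1985).

\bibitem{YBR} Y.~Yu, M.~Banerjee and Y.~Ritov. The root finding problem revisited: beyond the Robbins--Monro procedure. arXiv:2508.17591.

\bibitem{Zadik} I.~Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.

\end{thebibliography}

\end{document}
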